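\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,graphicx}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}\newcommand{\sS}{\mathsf S}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\bb}{\mathbf b}\newcommand{\bg}{\mathbf g}
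\newcommand{\be}{\mathbf e}\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}\newcommand{\bF}{\mathbf F}
\newcommand{\hF}{\widehat{\mathbf F}}\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}\newcommand{\bM}{\mathbf M}
\newcommand{\bS}{\mathbf S}\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
\newcommand{\bPhi}{\bm\Phi}\newcommand{\bXi}{\bm\Xi}
\newcommand{\bth}{\bm\theta}\newcommand{\bxi}{\bm\xi}
\newcommand{\hSig}{\widehat\Sigma}
\newcommand{\eps}{\varepsilon}\newcommand{\dd}{\,\mathrm d}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\Fr}{\mathrm F}\newcommand{\HS}{\mathrm{HS}}

\title{Preconditioned Gradient Descent Attains the Minimax Rate\\ in Interpolation Space at the Minimal Network Width}
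\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonparametric regression on the unit sphere of $\RR^d$ by a two-layer ReLU network, with a target in the interpolation space $[\cH_K]^s$, $s\ge3$, of the Neural Tangent Kernel. Yang and Li proved that early-stopped Preconditioned Gradient Descent (PGD) attains the minimax rate $\eps_n^2=n^{-ds/(ds+d-1)}$ at width $m\gtrsim\eps_n^{-25}$. Their preconditioner depends on $s$ and uses more than $\eps_n^{-8}$ auxiliary covariates. We construct a preconditioner from the training features and the initialization alone, and prove the risk bound $O(\eps_n^2+m^{-(d+2)/(d-1)})$. The minimax rate is thus attained at the sublinear width
\[
m\asymp\eps_n^{-2(d-1)/(d+2)},
\]
with no logarithmic factor in the rate or in the width. This holds under Gaussian initialization if the covariates have a bounded density. It holds for every covariate distribution if the initial hyperplanes are drawn through random anchor points, a fraction of which are training features. The width is optimal up to a constant: if the density is bounded above and below, no network of smaller order of width has this risk for any nonlinear target in the class, whatever its weights. Since the preconditioner does not depend on $s$, validating the stopping time adapts to unknown smoothness. The proof rests on a distribution-free bound for the leverage scores of ReLU neurons and on a multilevel quadrature that needs no logarithmic oversampling.
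\end{abstract}

\noindent\textbf{Keywords:} Nonparametric Regression, Preconditioned Gradient Descent, Interpolation Space, Minimal Width, Minimax Optimal Rate

\section{Introduction}

A statistical guarantee for a neural network is most useful when it concerns the output of a training algorithm and a network of moderate size. The Neural Tangent Kernel (NTK) of \citet{Jacot} has led to many guarantees of the first kind. Wide networks trained by gradient methods follow kernel regression, and they inherit its minimax rates over the reproducing kernel Hilbert space (RKHS) of the NTK \citep{Hu,YangLiGD} and over its interpolation spaces \citep{Li,Nguyen,Zhou}. For ReLU networks, however, these works require a width that is a large power of the sample size $n$.

Our starting point is the main theorem of \citet[Theorem 5.1]{YangLiPGD}. It treats targets in $[\cH_K]^s$ with $s\ge3$, and covariate distributions on $\mathbb S^{d-1}$ with full support and eigenvalue decay rate (EDR) $\lambda_j\asymp j^{-d/(d-1)}$. It shows that about $\eps_n^{-2}$ steps of Preconditioned Gradient Descent (PGD) reach the minimax rate $\eps_n^2$ with no logarithmic factor. The width must be at least of order $\eps_n^{-25}$. The preconditioner needs $\eps_n^{-8}\log(n/\delta)$ additional covariates and, for $s>3$, a spectral power of the population kernel. Rate adaptivity to $s$ is left open there. A later paper of the same authors lowers both the width and the auxiliary sample size to about $\eps_n^{-6}$, for a network with channel attention and its own kernel \citep{YangLiAtt}.

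In this work we determine the width that the problem requires, and we attain it by PGD. We keep the network, the target class, the update rule and the range of learning rates of \citet{YangLiPGD}, and replace the preconditioner. The new preconditioner moves each neuron only along its own direction. Because ReLU is positively homogeneous, this produces no linearization error. What remains is to approximate one $n\times n$ matrix by the initial neurons, and we do so at a rate that makes the width $\eps_n^{-2(d-1)/(d+2)}$ sufficient. To obtain this width for arbitrary covariate distributions we also let the initial directions depend on the training features, and we show that Gaussian directions would not suffice.

Section~\ref{sec:setup} describes the model, and Section~\ref{sec:summary} compares our results with earlier ones. The algorithm is given in Section~\ref{sec:training} and the theorems in Section~\ref{sec:main}. Section~\ref{sec:roadmap} states the key technical results and derives the main theorem from them. The remaining proofs are in the appendix.

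\medskip\noindent\textbf{Notations.}
The dimension $d\ge2$ is fixed, and
\[
\cX=\mathbb S^{d-1},\qquad D=d-1,\qquad \beta=\frac{d+2}{d-1}=1+\frac3D\in(1,4].
\]
$U$ is the uniform probability measure on $\cX$, and $U_E$ is the one on the unit sphere of a subspace $E\subseteq\RR^d$. Inequalities between measures are setwise. We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes a Euclidean, Hilbert or operator norm, and $\|\cdot\|_\Fr$, $\|\cdot\|_\HS$ are the Frobenius and Hilbert--Schmidt norms. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may change from line to line and never depend on $n$ or $m$.

\section{Problem Setup}\label{sec:setup}

\subsection{Two-Layer Neural Network}

The training features $\bS=\{\bx_i\}_{i=1}^n$ are i.i.d.\ from a distribution $P$ on $\cX$, and $P_n$ is their empirical distribution. The responses are $y_i=f^*(\bx_i)+\xi_i$. The noise variables are i.i.d., are independent of $\bS$ and of the initialization, and satisfy $\E e^{a\xi_i}\le e^{a^2\sigma_0^2/2}$ for all $a\in\RR$. We write $\by=(y_i)_{i\le n}$ and $\bxi=(\xi_i)_{i\le n}$. With $\sigma(a)=\max\{a,0\}$ and an even width $m$, the network is
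\begin{equation}\label{eq:nn}
f(\bW,\bx)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(\bw_r^\top\bx).
\end{equation}
Only $\bW=\{\bw_r\}_{r=1}^m$ is trained, and the signs $a_r\in\{-1,1\}$ stay fixed.

\subsection{Kernel and Target Function}

The NTK of \eqref{eq:nn} is
\[
K(\bx,\bx')=\frac{\bx^\top\bx'}{2\pi}\bigl(\pi-\arccos\bx^\top\bx'\bigr).
\]
Let $\cH_K$ be its RKHS and $K_\bx=K(\cdot,\bx)$, so that $\|K_\bx\|^2=1/2$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of the integral operator of $K$ on $L^2(P)$, with $L^2(P)$-orthonormal eigenfunctions $e_j=\lambda_j^{-1}\int K_\bx e_j(\bx)\dd P(\bx)$. The covariance operator $\Sigma=\int K_\bx\otimes K_\bx\dd P(\bx)$ on $\cH_K$ has the same positive eigenvalues, with orthonormal eigenvectors $\sqrt{\lambda_j}e_j$. We assume that, for some $s\ge3$ and $\mu_0>0$,
\begin{equation}\label{eq:source}
f^*\in[\cH_K]^s(\mu_0)=\Bigl\{\sum_jc_j\lambda_j^{s/2}e_j:\sum_jc_j^2\le\mu_0^2\Bigr\}
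=\bigl\{\Sigma^{(s-1)/2}h: h\in\cH_K,\ \|h\|\le\mu_0\bigr\}.
\end{equation}
This is the target class of \citet{YangLiPGD}, who write $s'$ for our $s$. Its members satisfy $\|f^*\|_\infty\le\mu_0$.

Let $\alpha>1/2$ and $c_\lambda$ be such that $\lambda_j\le c_\lambda j^{-2\alpha}$ for all $j$, and put
\[
\eps_n^2=n^{-\frac{2\alpha s}{2\alpha s+1}}.
\]
This places no restriction on $P$. By Proposition~\ref{prop:edr}, the value $2\alpha=d/(d-1)$ is admissible for every $P$, with $c_\lambda$ depending only on $d$. It gives $\eps_n^2=n^{-ds/(ds+d-1)}$. When $\lambda_j\asymp j^{-2\alpha}$ and the noise is Gaussian, $\eps_n^2$ is the minimax rate of the risk $\E_P(\hat f-f^*)^2$ over \eqref{eq:source} \citep{Blanchard}.

\section{Summary of Main Results}\label{sec:summary}

\begin{table}[t]
\centering
\caption{Sufficient conditions for the minimax rate in an interpolation space. In each row $\eps_n^2$ is the minimax rate for the kernel and the target class of that work. The last four rows share the network \eqref{eq:nn} and the class \eqref{eq:source}. The risk bounds of the first three rows contain logarithmic confidence factors.}
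\label{tab}
\medskip
\resizebox{\linewidth}{!}{
\begin{tabular}{llll}
\toprule
Work & Setting & Width & Auxiliary sample\\
\midrule
\citet{Li} & deep ReLU, gradient flow & $\mathrm{poly}(n)$ & none\\
\citet{Zhou} & deep ReLU, (stochastic) gradient descent & $\mathrm{poly}(n)$ & none\\
\citet{Nguyen} & smooth activation, gradient descent & $\eps_n^{-2}\log^6n$ & none\\
\citet{YangLiAtt} & ReLU with channel attention, non-atomic $P$ & $\eps_n^{-6}\log n$ & $\eps_n^{-6}\log(1/\delta)$\\
\midrule
\citet{YangLiPGD} & Gaussian initialization, full support and EDR & $\eps_n^{-25}$ & $\eps_n^{-8}\log(n/\delta)$\\
Theorem~\ref{thm:main}(A) & anchored initialization, every $P$ & $\eps_n^{-2(d-1)/(d+2)}$, optimal & none\\
Theorem~\ref{thm:main}(B) & Gaussian initialization, bounded density & $\eps_n^{-2(d-1)/(d+2)}$, optimal & none\\
Theorem~\ref{thm:main}(C) & Gaussian initialization, every $P$ & $\eps_n^{-3}\log n$ & none\\
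\bottomrule
\end{tabular}}
\end{table}

Theorem~\ref{thm:main} bounds the risk of early-stopped PGD by $\eps_n^2+m^{-\beta}$, for all large $n$ and $m$ and with no relation imposed between them. Theorem~\ref{thm:lower} shows that no network of width $m$ avoids the second term. Together they identify $\eps_n^{-2/\beta}$ as the minimal width. Corollary~\ref{cor:adapt} gives the same bound without knowledge of $s$, $\alpha$, $\mu_0$, $\sigma_0$ or $P$.

Table~\ref{tab} lists the closest results. The smallest earlier width in the table is that of \citet{Nguyen}, whose analysis requires a twice differentiable activation. Ours is smaller by a power of $n$. As an example, take $d=5$ and $s=3$, so that $\eps_n^2=n^{-15/19}$. The theorem of \citet{YangLiPGD} then asks for about $n^{9.87}$ neurons and $n^{3.16}$ auxiliary covariates. We need $n^{60/133}\approx n^{0.45}$ neurons and no auxiliary covariates.

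\section{Training by Preconditioned Gradient Descent}\label{sec:training}

\noindent\textbf{Initialization.}
The neurons come in $m/2$ independent pairs. Given a probability measure $Q$ on $\cX$, the $j$-th pair is generated as follows. Draw anchors $\bz_1,\dots,\bz_D$ i.i.d.\ from $Q$, and draw $\bu_j$ uniformly among the unit vectors orthogonal to all of them. We denote the law of $\bu_j$ by $\Pi$. Independently, let $R_j$ be the length of a $\mathcal N(\mathbf 0,\kappa^2\bI_d)$ vector, where $\kappa>0$ is fixed, and let $a_{2j}$ be a random sign. Set
\begin{equation}\label{eq:init}
\bw_{2j-1}(0)=\bw_{2j}(0)=R_j\bu_j,\qquad a_{2j-1}=-a_{2j},
\end{equation}
so that $f(\bW(0),\cdot)=0$. We use two choices of $Q$.
\begin{itemize}
\item \emph{Gaussian initialization}: $Q=U$. Then $\Pi=U$, and \eqref{eq:init} is the symmetric Gaussian initialization used by \citet{YangLiPGD}.
\item \emph{Anchored initialization}: $Q=(U+P_n)/2$. Each anchor is a uniform point or a random training feature, with equal probability. The pairs are i.i.d.\ given $\bS$.
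\end{itemize}

\noindent\textbf{Preconditioner.}
Let $\bK_n=n^{-1}(K(\bx_i,\bx_{i'}))_{i,i'\le n}$, and define
\[
\phi(\bu)=n^{-1/2}\bigl(\sigma(\bu^\top\bx_i)\bigr)_{i\le n}\in\RR^n,\qquad
\bPhi=[\phi(\bu_1),\dots,\phi(\bu_{m/2})]\in\RR^{n\times m/2}.
\]
Write $\bb_j^\top$ for the rows of a matrix $\bB\in\RR^{m/2\times n}$. We solve the convex least-squares problem
\begin{equation}\label{eq:program}
\min_{\bB\in\cB}\|\bPhi\bB-\bK_n^{3/2}\|_\Fr^2,\qquad
\cB=\Bigl\{\bB:\ \sum_j\|\bb_j\|\le\log n,\ \ \|\bb_j\|\le m^{-3/5}R_j\text{ for all }j\Bigr\}.
\end{equation}
If there are several minimizers, we take the one of least Frobenius norm. Let $\bV\in\RR^{md\times m/2}$ be the matrix whose $j$-th column contains $a_r\bu_j$ in the blocks of the neurons $r\in\{2j-1,2j\}$, and zeros elsewhere. The preconditioner is the positive semidefinite matrix
\begin{equation}\label{eq:M}
\bM=\frac m4\,\bV\bB\bB^\top\bV^\top .
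\end{equation}
It is computed once, by a second-order cone program of size polynomial in $n$ and $m$. It uses neither the responses nor any parameter of the statistical model.

\medskip\noindent\textbf{Update.}
Write $f_t=f(\bW(t),\cdot)$ and $\hat\by(t)=(f_t(\bx_i))_{i\le n}$. Let $\bZ(t)\in\RR^{md\times n}$ be the Jacobian, whose block $(r,i)$ is $m^{-1/2}a_r\mathbf 1\{\bw_r(t)^\top\bx_i\ge0\}\bx_i$. The PGD step for the quadratic loss is that of \citet{YangLiPGD}:
\begin{equation}\label{eq:pgd}
\vect\bW(t+1)=\vect\bW(t)-\frac\eta n\,\bM\bZ(t)\bigl(\hat\by(t)-\by\bigr).
\end{equation}

\begin{algorithm}[h]
\caption{PGD with the radial preconditioner}\label{alg}
\begin{algorithmic}[1]
\State Draw the signs and $\bW(0)$ by \eqref{eq:init}.
\State Solve \eqref{eq:program} and define $\bM$ by \eqref{eq:M}.
\State Apply \eqref{eq:pgd} for $t=0,\dots,T-1$ and return $\bW(T)$.
\end{algorithmic}
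\end{algorithm}

\section{Main Results}\label{sec:main}

\subsection{Nonparametric Regression at the Minimal Width}

We consider three settings, each with its own width term $\omega_m$:
\begin{itemize}
\item[(A)] anchored initialization and arbitrary $P$, with $\omega_m=m^{-\beta}$;
\item[(B)] Gaussian initialization and $P\le\bar p\,U$ for a constant $\bar p$, with $\omega_m=m^{-\beta}$;
\item[(C)] Gaussian initialization and arbitrary $P$, with $\omega_m=(m^{-1}\log m)^{2/3}$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $s\ge3$, $f^*\in[\cH_K]^s(\mu_0)$, $\eta\in(0,8)$, $c_t\in(0,1]$ and $q>0$. In any of the settings (A), (B), (C), run Algorithm~\ref{alg} with
\[
T=\bigl\lceil(\eps_n^2+\omega_m)^{-3/s}\bigr\rceil .
\]
If $\min\{n,m\}\ge n_0$, then with probability at least $1-1/n-m^{-q}$, simultaneously for all integers $t\in[c_tT,T]$,
\begin{equation}\label{eq:main}
\E_P(f_t-f^*)^2\le C\,(\eps_n^2+\omega_m).
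\end{equation}
The constants $C,n_0$ depend only on $d,s,\alpha,c_\lambda,\mu_0,\sigma_0,\kappa,\eta,c_t,q$ and, in setting (B), on $\bar p$. In particular, for large $n$ the risk is $O(\eps_n^2)$ with probability at least $1-2/n$ whenever
\begin{equation}\label{eq:width}
m\gtrsim\eps_n^{-\frac{2(d-1)}{d+2}}=n^{\frac{d-1}{d+2}\cdot\frac{2\alpha s}{2\alpha s+1}}\quad\text{in (A) and (B)},\qquad
m\gtrsim\eps_n^{-3}\log n\quad\text{in (C)}.
\end{equation}
\end{theorem}

The matching lower bound is deterministic. It therefore applies to every initialization and every training method, including methods that train both layers.

\begin{theorem}\label{thm:lower}
Suppose $\underline p\,U\le P\le\bar p\,U$ with $0<\underline p\le\bar p<\infty$. Let $f^*\in[\cH_K]^s(\mu_0)$, $s\ge3$, be any target that is not a linear function. There is $c=c(P,f^*)>0$ such that, for all $m\ge1$, all $b_r\in\RR$ and all $\bw_r\in\RR^d$,
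\[
\E_P\Bigl(\sum_{r=1}^mb_r\sigma(\bw_r^\top\bx)-f^*(\bx)\Bigr)^2\ge c\,m^{-\frac{d+2}{d-1}}.
\]
Hence risk $O(\eps_n^2)$ requires $m\gtrsim\eps_n^{-2(d-1)/(d+2)}$.
\end{theorem}

Such targets exist for every $s$. Indeed, $K_\bx=\sum_j\lambda_je_j(\bx)e_j$ is not linear, so some $e_j$ is not linear.

\subsection{Significance of Theorem~\ref{thm:main}}

\noindent\textbf{Comparison with the earlier PGD theorem.}
Settings (A) and (C) contain every distribution allowed by \citet[Theorem 5.1]{YangLiPGD}, and they need neither full support nor a lower bound on the eigenvalues. Setting (C) also keeps the initialization of that theorem. Setting (B) contains the explicit examples of that paper. These include covariates in $\RR^d$ with density $p(\bx)\lesssim(1+\|\bx\|^2)^{-(d+1)/2}$ that are normalized to the sphere, since $\int_0^\infty p(r\bx)r^{d-1}\dd r$ is then bounded on $\cX$. Under \eqref{eq:width} the number of steps is of order $\eps_n^{-6/s}$. This equals the earlier $\eps_n^{-2}$ for $s=3$ and is smaller for $s>3$.

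\medskip\noindent\textbf{Optimality in both parameters.}
Take $P=U$, Gaussian noise and $2\alpha=d/(d-1)$. By the minimax lower bound and Theorem~\ref{thm:lower}, every estimator that outputs a two-layer ReLU network of width $m$ has worst-case risk $\gtrsim\eps_n^2+m^{-\beta}$. So \eqref{eq:main} has the optimal order in settings (A) and (B), also below the critical width.

\medskip\noindent\textbf{The role of the anchors.}
For general $P$ the class \eqref{eq:source} is not a Sobolev ball, and its members can have conical singularities however large $s$ is. The next result shows that a single atom prevents the Gaussian directions from achieving the rate $m^{-\beta}$. The distribution in it satisfies the assumptions of \citet{YangLiPGD}, because the atom perturbs the covariance operator by rank one.

\begin{proposition}\label{prop:anchor}
Let $P=(U+\delta_{\bx_0})/2$ with $\bx_0\in\cX$, and let $s\ge3$. There are $f^*\in[\cH_K]^s(\mu_0)$ and $c>0$ with the following property. If $\bu_1,\dots,\bu_m$ are i.i.d.\ from $U$, then with probability at least $1/2$ every $f$ in the span of $\{\sigma(\bu_r^\top\cdot)\}_{r\le m}$ satisfies $\E_P(f-f^*)^2\ge c\,m^{-(d+1)/(d-1)}$.
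\end{proposition}

\subsection{Adaptivity to the Smoothness Parameter}

The parameters $s$ and $\alpha$ enter Algorithm~\ref{alg} only through $T$, so one trajectory serves all target classes. Suppose that $n$ further observations $(\bx_i',y_i')$ are held out, for instance by splitting the data in half. Run $n$ steps of PGD and let
\[
\cT=\Bigl\{0\le t\le n:\ \frac1{\sqrt m}\sum_{r=1}^m\|\bw_r(t)-\bw_r(0)\|\le\log^2n\Bigr\},\qquad
\hat t\in\operatorname*{arg\,min}_{t\in\cT}\sum_{i=1}^n\bigl(f_t(\bx_i')-y_i'\bigr)^2 .
\]

\begin{corollary}\label{cor:adapt}
Under the conditions of Theorem~\ref{thm:main}, $\E_P(f_{\hat t}-f^*)^2\lesssim\eps_n^2+\omega_m$ with probability at least $1-2/n-m^{-q}$. In particular, in settings (A) and (B), one procedure with $m\asymp n^{(d-1)/(d+2)}$ attains the rate $\eps_n^2$ for every $s\ge3$ and every admissible $\alpha$.
\end{corollary}

\section{Roadmap of Proofs}\label{sec:roadmap}

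\subsection{Basic Definitions}

Let $\sS:\cH_K\to\RR^n$ be the sampling operator $\sS h=n^{-1/2}(h(\bx_i))_{i\le n}$. Then $\sS\sS^*=\bK_n$ and $\sS^*\sS=\hSig:=\int K_\bx\otimes K_\bx\dd P_n$. The operators $\Sigma,\hSig,\bK_n$ all have trace $1/2$. The singular value decomposition of $\sS$ gives a partial isometry $J:\cH_K\to\RR^n$ with
\begin{equation}\label{eq:polar}
\sS\hSig^{p}=\bK_n^{p+1/2}J\quad(p>0),\qquad \sS\hSig J^*=\bK_n^{3/2}.
\end{equation}
With $\bB$ the solution of \eqref{eq:program}, put
\[
\bF=\bK_n^{3/2},\qquad \hF=\bPhi\bB,\qquad \bH=\hF\hF^\top,\qquad
\bG=\int\phi\phi^\top\dd\Pi,\qquad \Delta=\eps_n^2+\omega_m .
\]
The matrix $\hF$ is the projection of $\bF$ onto a closed convex set containing $0$. Hence, surely,
\begin{equation}\label{eq:Hnorm}
\|\bH\|\le\|\hF\|_\Fr^2\le\|\bF\|_\Fr^2=\tr\bK_n^3\le1/8 .
\end{equation}
The reference iterates $\bth_t\in\RR^n$ are defined by
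\begin{equation}\label{eq:ref}
\bth_0=\mathbf 0,\qquad \bth_{t+1}=\bth_t-\eta\,\hF^\top\bigl(\hF\bth_t-\by/\sqrt n\bigr).
\end{equation}
Finally, let $\cE$ be the event, depending on $\bS$ only, that
\begin{equation}\label{eq:event}
\|\hSig-\Sigma\|_\HS\le C\sqrt{\frac{\log n}n},\qquad
\sup_{\bu\in\cX,\,h>0}\bigl|(P_n-P)\{\bx:|\bu^\top\bx|\le h\}\bigr|\le C\sqrt{\frac{\log n}n}.
\end{equation}
For a suitable $C=C(d)$ we have $\Pr[\cE]\ge1-n^{-2}$. This follows from Lemma~\ref{lem:conc}(i) and the Vapnik--Chervonenkis inequality, since slabs form a VC class. We assume throughout that $n$ and $m$ are large. We often use that $n^{-1}\log^7n\lesssim\eps_n^2$.

\subsection{Detailed Roadmap and Key Technical Results}

The first result bounds the ridge leverage score of every ReLU neuron with respect to $\Pi$.

\begin{lemma}\label{lem:leverage}
Consider setting (A) with any $\bS$, or setting (B) on the event $\cE$. There is $C_1\ge1$, depending only on $d$ and, in (B), on $\bar p$, such that for all $0<N\le n^{1/\beta}$,
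\begin{equation}\label{eq:leverage}
\sup_{\bu\in\cX}\ \phi(\bu)^\top\bigl(\bG+N^{-\beta}\bI\bigr)^{-1}\phi(\bu)\le C_1N .
\end{equation}
\end{lemma}

The second result turns \eqref{eq:leverage} into a quadrature rule with i.i.d.\ nodes. It uses the bound at many scales $N$, which is why no logarithmic oversampling is needed.

\begin{lemma}\label{lem:quad}
Fix $\bS$. Let $k\ge2$ and $0<N_*\le k$, and suppose that \eqref{eq:leverage} holds for all $0<N\le N_*$. Let $\rho:\cX\to\RR^n$ be measurable with $\sup_\bu\|\rho(\bu)\|\le1$, and let $\bu_1,\dots,\bu_k$ be i.i.d.\ from $\Pi$. With probability at least $1-Ck^{-1/3}$, where $C$ is absolute, there are $\bb_1,\dots,\bb_k\in\RR^n$ with
\[
\sum_j\|\bb_j\|\le4,\qquad \max_j\|\bb_j\|\le k^{-2/3},\qquad
\Bigl\|\int\phi\rho^\top\dd\Pi-\sum_j\phi(\bu_j)\bb_j^\top\Bigr\|_\Fr^2\le\Bigl(\frac{2^{10}C_1}{N_*}\Bigr)^{\beta}.
\]
\end{lemma}

We apply this rule to an integral representation of $\bF$. The representation comes from an identity that writes $K_\bx$ as a signed mixture of ReLU neurons. This bounds the value of \eqref{eq:program}.

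\begin{theorem}\label{thm:approx}
In each of the settings (A), (B), (C), and for every $\bS$ in $\cE$, we have $\|\hF-\bF\|_\Fr^2\lesssim\omega_m+n^{-1}\log n$ with probability at least $1-m^{-q}$ over the initialization.
\end{theorem}

Thus $\bH$ approximates $\bK_n^3$, an empirical counterpart of the lowest-order integral kernel of \citet{YangLiPGD}. The next lemma shows that this one kernel serves all $s\ge3$.

\begin{lemma}\label{lem:dynamics}
Fix $\bS$ in $\cE$ and an initialization with $\|\hF-\bF\|_\Fr^2\lesssim\Delta$. With probability at least $1-n^{-2}$ over the noise,
\[
\max_{t\le T}\|\bth_t\|\lesssim1,\qquad \max_{c_tT\le t\le T}\|\hF\bth_t-\sS f^*\|^2\lesssim\Delta .
\]
\end{lemma}

The last result says that the network follows the reference iterates exactly.

\begin{lemma}\label{lem:linear}
If $\max_{t\le T}\|\bth_t\|<2m^{1/10}$, then for all $t\le T$ and all $\bx\in\cX$,
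\begin{equation}\label{eq:linear}
\vect\bW(t)=\vect\bW(0)+\frac{\sqrt m}2\bV\bB\bth_t,\qquad
f_t(\bx)=\sum_{j=1}^{m/2}(\bb_j^\top\bth_t)\,\sigma(\bu_j^\top\bx).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Intersect $\cE$ with the events of Theorem~\ref{thm:approx}, Lemma~\ref{lem:dynamics} and Lemma~\ref{lem:sst}. The intersection has probability at least $1-3n^{-2}-m^{-q}$. On it $\max_{t\le T}\|\bth_t\|\lesssim1$, so Lemma~\ref{lem:linear} applies for large $m$. It gives
\[
\E_{P_n}(f_t-f^*)^2=\|\hF\bth_t-\sS f^*\|^2\lesssim\Delta\qquad(c_tT\le t\le T).
\]
Since $\bB\in\cB$, we also have, for large $n$,
\begin{equation}\label{eq:path}
\frac1{\sqrt m}\sum_r\|\bw_r(t)-\bw_r(0)\|=\sum_j|\bb_j^\top\bth_t|\le\|\bth_t\|\log n\le\log^2n\qquad(t\le T).
\end{equation}
So $f_t$ belongs to the class $\cF$ of Lemma~\ref{lem:sst}, and
\[
\E_P(f_t-f^*)^2\le2\E_{P_n}(f_t-f^*)^2+Cn^{-1}\log^7n\lesssim\Delta .
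\]
This proves \eqref{eq:main}. Under \eqref{eq:width} we have $\omega_m\lesssim\eps_n^2$. We also have $m\gtrsim n^{3/16}$, because $\eps_n^{-2}\ge n^{3/4}$ and $\beta\le4$. The choice $q=6$ then gives $m^{-q}\le1/n$ for large $n$.
\end{proof}

\subsection{Difference from Existing Approximation and Random Feature Theory}

The exponent $\beta$ is familiar in approximation theory. It governs the approximation of zonoids by zonotopes \citep{BLM,Matousek}, and the uniform approximation of mixtures of ReLU neurons \citep{Siegel}. Combined with identity \eqref{eq:identity} below, those results show that an accurate network of width \eqref{eq:width} exists. Their neurons are chosen with knowledge of the target, and they give no training guarantee.

For Sobolev targets and Lebesgue measure, \citet{LMX} obtain the same exponent with well-distributed fixed neurons, and with random neurons up to a logarithm. \citet{HeTian} obtain it from a deterministic skeleton together with random neurons. For arbitrary $P$, Proposition~\ref{prop:anchor} shows that uniform random neurons lose a power of $m$. The analysis of random features through leverage scores \citep{BachQuad,Rudi} applies to any $P$. It samples from a distribution defined by an inverse operator at a prescribed scale, and it oversamples by a logarithm. Lemma~\ref{lem:leverage} gives an explicit distribution that works at all scales, and Lemma~\ref{lem:quad} removes the logarithm.

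On the side of lower bounds, \citet{MaoXu} prove saturation at this exponent for antipodally quasi-uniform neurons. We need arbitrary neurons, and we obtain Theorem~\ref{thm:lower} by the classical fooling-function argument for quadrature, which goes back to Bakhvalov \citep[see][]{Novak}.

\subsection{Proof Strategy and Its Origins}

The anchored distribution has two uses. First, the mixture that represents $K_\bx$ has a singular part, carried by the neurons whose hyperplane contains $\bx$. Neurons with exactly one data anchor sample that part. Second, the map $\bu\mapsto\phi(\bu)$ is linear on each cell of the arrangement of the hyperplanes $\bx_i^\perp$. Neurons with $D$ anchors are concentrated where many of these hyperplanes meet, and this controls the leverage scores.

The second use is inspired by random sampling in hyperplane arrangements \citep{Clarkson} and by the role of crossing numbers in \citet{Matousek}. Building hidden weights from data points has been proposed in other forms, for example by \citet{Bolager}. The recursion in Lemma~\ref{lem:quad} is a dual form of the multilevel Monte Carlo method of \citet{Krieg}. We add fourth-moment estimates, which give high probability and small individual weights. Using a preconditioner to reshape the NTK spectrum is due to \citet{Geifman} and \citet{YangLiPGD}. Lemma~\ref{lem:dynamics} follows the usual bias--variance analysis of early stopping \citep{Raskutti}.

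\section{Conclusion}

For targets in $[\cH_K]^s$ with $s\ge3$, the smallest two-layer ReLU network that attains the minimax rate has width of order $\eps_n^{-2(d-1)/(d+2)}$. PGD attains the rate at this width, with a preconditioner that needs no auxiliary sample and no knowledge of the smoothness.

Several limits of these results should be noted. They concern the preconditioner \eqref{eq:M}, and we do not claim that the earlier preconditioner works at this width. The constants are not optimized and grow quickly with $d$. The lower bound covers densities bounded above and below, and more degenerate distributions may need fewer neurons. We do not know the optimal width in setting (C).

\appendix

\section{Mathematical Tools}

\begin{lemma}\label{lem:conc}
\textup{(i)} \textup{(\citealp{Pinelis}; \citealp[Lemma 2]{Smale}.)} Let $Y_1,\dots,Y_k$ be i.i.d.\ in a separable Hilbert space, with $\|Y_1\|\le b$ and $\E\|Y_1\|^2\le v$. With probability at least $1-\delta$,
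\[
\Bigl\|\frac1k\sum_jY_j-\E Y_1\Bigr\|\le C\Bigl(\frac{b\log(2/\delta)}k+\sqrt{\frac{v\log(2/\delta)}k}\Bigr),
\]
where $C$ is absolute.

\textup{(ii)} \textup{(\citealp{Hsu}.)} For a fixed matrix $0\preceq\bA\preceq\bI$ and $x>0$,
\[
\Pr\bigl[\bxi^\top\bA\bxi>\sigma_0^2(2\tr\bA+3x)\bigr]\le e^{-x}.
\]
\end{lemma}

\begin{lemma}\label{lem:sst}
Let $\cF$ be the class of finite sums $\sum_jc_j\sigma(\bv_j^\top\cdot)$ with $\bv_j\in\cX$ and $\sum_j|c_j|\le\log^2n$. With probability at least $1-n^{-2}$, every $f\in\cF$ satisfies
\[
\E_P(f-f^*)^2\le2\E_{P_n}(f-f^*)^2+Cn^{-1}\log^7n .
\]
\end{lemma}

\begin{proof}
Let $\mathfrak R=\sup_{\bx_1,\dots,\bx_n}\E\sup_{f\in\cF}|n^{-1}\sum_i\epsilon_if(\bx_i)|$, where the $\epsilon_i$ are random signs. Consider a nonnegative loss that has an $H$-Lipschitz derivative and is bounded by $b$ on the class. Theorem 1 of \citet{Srebro} and the AM--GM inequality show that, with probability at least $1-\delta$, the population loss of every $f\in\cF$ is at most twice its empirical loss plus $C(H\mathfrak R^2\log^3n+b\log(1/\delta)/n)$.

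Apply this to the squared loss with labels $f^*(\bx_i)$. Then $H=2$ and $b=(\log^2n+\mu_0)^2$. By the contraction principle, $\mathfrak R\le2\log^2n\cdot\sup\E\|n^{-1}\sum_i\epsilon_i\bx_i\|\le2n^{-1/2}\log^2n$.
\end{proof}

The next two lemmas are standard, and we include their short proofs.

\begin{lemma}\label{lem:lip}
\textup{(i)} If $A,B$ are compact self-adjoint operators and $\varphi$ is $L$-Lipschitz on an interval containing their spectra, then $\|\varphi(A)-\varphi(B)\|_\HS\le L\|A-B\|_\HS$.

\textup{(ii)} If $\bX,\bY\in\RR^{n\times n}$ have norm at most $1$ and $\varphi$ is $L$-Lipschitz on $[0,1]$, then
\[
\bigl\|\varphi\bigl((\bX\bX^\top)^{1/2}\bigr)-\varphi\bigl((\bY\bY^\top)^{1/2}\bigr)\bigr\|_\Fr\le\sqrt2L\|\bX-\bY\|_\Fr .
\]
\end{lemma}

\begin{proof}
Take orthonormal eigenbases with $Ag_i=a_ig_i$ and $Bh_j=b_jh_j$. Then $\langle g_i,(\varphi(A)-\varphi(B))h_j\rangle=(\varphi(a_i)-\varphi(b_j))\langle g_i,h_j\rangle$, whose modulus is at most $L|\langle g_i,(A-B)h_j\rangle|$. Summing the squares gives (i). For (ii), apply (i) to $\varphi(|\cdot|)$ and the matrices $\left(\begin{smallmatrix}0&\bX\\\bX^\top&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&\bY\\\bY^\top&0\end{smallmatrix}\right)$, and keep the upper left block.
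\end{proof}

\begin{lemma}\label{lem:moments}
Let $Y,Y',Y_1,\dots,Y_k$ be i.i.d.\ bounded random vectors in a Euclidean space, and let $X=k^{-1}\sum_jY_j-\E Y$. Then $\E\|X\|^2\le k^{-1}\E\|Y\|^2$, and
\[
\Var\|X\|^2\le\frac{16\,\E\|Y\|^4}{k^3}+\frac{2\,\E\langle Y,Y'\rangle^2}{k^2},\qquad
\E\|X\|^4\le\frac{16\,\E\|Y\|^4}{k^3}+\frac{3(\E\|Y\|^2)^2}{k^2}.
\]
\end{lemma}

\begin{proof}
Put $X_j=Y_j-\E Y$. Then $k^2\|X\|^2=\sum_j\|X_j\|^2+2\sum_{i<j}\langle X_i,X_j\rangle$. The summands are pairwise uncorrelated, and the inner products have mean zero. We have $\E\|X_j\|^4\le16\E\|Y\|^4$ and
\[
\E\langle X_1,X_2\rangle^2=\|\operatorname{Cov}Y\|_\Fr^2\le\|\E YY^\top\|_\Fr^2=\E\langle Y,Y'\rangle^2\le(\E\|Y\|^2)^2 .
\]
The three bounds follow.
\end{proof}

\section{Detailed Proofs}

\subsection{Leverage Scores: Proof of Lemma~\ref{lem:leverage}}

Put $r=N^{1/D}$, so that $r\le n^{1/(D+3)}\le n^{1/4}$ and $N^{1-\beta}=r^{-3}$. The bound \eqref{eq:leverage} is equivalent to $\phi(\bu)\phi(\bu)^\top\preceq C_1(r^D\bG+r^{-3}\bI)$ for all $\bu$. Fix a unit vector $\bg\in\RR^n$ and let $\Psi(\bu)=\bg^\top\phi(\bu)$. We must show that
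\begin{equation}\label{eq:goal}
\Psi(\bu)^2\lesssim r^D\int\Psi^2\dd\Pi+r^{-3}\qquad(\bu\in\cX).
\end{equation}
This is trivial for $r<8$, since $|\Psi|\le1$. Assume $r\ge8$. In both settings $Q\ge U/2$.

\medskip\noindent\emph{Step 1: moving $\bu$ onto the hyperplane of one anchor.}
Let $E$ be a subspace with $\dim E\ge2$, and let $\bu\in E\cap\cX$. Choose $\bv\in E\cap\cX$ orthogonal to $\bu$, and put $\bu_\vartheta=\bu\cos\vartheta+\bv\sin\vartheta$. If $\bz$ is not orthogonal to both $\bu$ and $\bv$, there is a unique $\vartheta(\bz)\in(-\pi/2,\pi/2]$ with $\bu_{\vartheta(\bz)}^\top\bz=0$. For other $\bz$ we leave $\vartheta(\bz)$ undefined. Under $U$ the angle $\vartheta(\bz)$ is uniform. Define
\begin{align*}
\vartheta_+&=\min\bigl\{\vartheta\ge0:\ Q\{\vartheta(\bz)\in[0,\vartheta]\}\ge1/r\bigr\},\\
\vartheta_-&=\max\bigl\{\vartheta\le0:\ Q\{\vartheta(\bz)\in[\vartheta,0]\}\ge1/r\bigr\}.
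\end{align*}
Since $Q\ge U/2$, we have $|\vartheta_\pm|\le2\pi/r\le\pi/4$. Let $O=\{\bz:\vartheta(\bz)\in(\vartheta_-,\vartheta_+)\}$. The extremality of $\vartheta_\pm$ gives $Q(O)\le2/r$, even if $Q$ has atoms. We claim that
\begin{equation}\label{eq:cross}
P_n(O)\lesssim1/r .
\end{equation}
In setting (A) this follows from $P_n\le2Q$. In setting (B), $O$ lies in the slab $\{\bx:|\bu^\top\bx|\le2\pi/r\}$. By \eqref{eq:event}, the $P_n$-measure of this slab is $\lesssim\bar p/r+\sqrt{\log n/n}\lesssim1/r$.

Take any $\vartheta'\in[\vartheta_-,0]$ and $\vartheta''\in[0,\vartheta_+]$. As $\vartheta''-\vartheta'\le\pi/2$, we can write $\bu=c'\bu_{\vartheta'}+c''\bu_{\vartheta''}$ with $c',c''\in[0,1]$. The difference
\[
\sigma(\bu^\top\bx)-c'\sigma(\bu_{\vartheta'}^\top\bx)-c''\sigma(\bu_{\vartheta''}^\top\bx)
\]
vanishes unless $\bu_{\vartheta'}^\top\bx$ and $\bu_{\vartheta''}^\top\bx$ have strictly opposite signs. In that case $\bx\in O$, and each of the three inner products has modulus at most $4\pi/r$. By \eqref{eq:cross},
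\[
\|\phi(\bu)-c'\phi(\bu_{\vartheta'})-c''\phi(\bu_{\vartheta''})\|^2\lesssim r^{-3},
\quad\text{and so}\quad
\Psi(\bu)^2\le3\Psi(\bu_{\vartheta'})^2+3\Psi(\bu_{\vartheta''})^2+Cr^{-3}.
\]
Let $Q'$ be the average of the two conditional distributions of $Q$ given $\vartheta(\bz)\in[\vartheta_-,0]$ and given $\vartheta(\bz)\in[0,\vartheta_+]$. Then $Q'$ is a probability measure with $Q'\le rQ$. Averaging the last inequality gives
\begin{equation}\label{eq:onestep}
\Psi(\bu)^2\le6\int\Psi(\bu_{\vartheta(\bz)})^2\dd Q'(\bz)+Cr^{-3}.
\end{equation}
For $Q'$-almost every $\bz$, the vector $\bu_{\vartheta(\bz)}$ lies in $E\cap\bz^\perp$, and $\dim(E\cap\bz^\perp)=\dim E-1$.

\medskip\noindent\emph{Step 2: induction on the dimension.}
For subspaces with $\dim E\ge j+1$ define
\[
I_0(E)=\int\Psi^2\dd U_E,\qquad I_j(E)=\int I_{j-1}(E\cap\bz^\perp)\dd Q(\bz).
\]
We show that, for $0\le j\le D$,
\begin{equation}\label{eq:induct}
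\Psi(\bu)^2\le A_j\bigl(r^jI_j(E)+r^{-3}\bigr)\qquad\text{whenever }\dim E=j+1\text{ and }\bu\in E\cap\cX .
\end{equation}
For $j=0$ the measure $U_E$ is uniform on $\{\pm\bu\}$, so $A_0=2$ works. For $j\ge1$, insert the case $j-1$ into \eqref{eq:onestep}:
\[
\Psi(\bu)^2\le6A_{j-1}\Bigl(r^{j-1}\int I_{j-1}(E\cap\bz^\perp)\dd Q'(\bz)+r^{-3}\Bigr)+Cr^{-3}.
\]
Since $Q'\le rQ$, the integral is at most $rI_j(E)$. This proves \eqref{eq:induct} with $A_j=6A_{j-1}+C$. By the definition of $\Pi$ we have $I_D(\RR^d)=\int\Psi^2\dd\Pi$, so the case $j=D$ is \eqref{eq:goal}. \qed

\subsection{Multilevel Quadrature: Proof of Lemma~\ref{lem:quad}}

For a vector-valued function write $\|\rho\|_p^p=\int\|\rho(\bu)\|^p\dd\Pi(\bu)$.

\medskip\noindent\emph{Step 1: construction.}
Let $\gamma=2^{-8}$ and $L=\lfloor\log_2k\rfloor-1$. For $0\le\ell\le L$ put
\[
k_\ell=2^{L-\ell},\qquad N_\ell=\frac{\gamma k_\ell N_*}{C_1k},\qquad \nu_\ell=N_\ell^{-\beta}.
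\]
Then $k_0>k/4$ and $\sum_\ell k_\ell\le k$. Moreover $N_\ell\le N_*$, $\nu_0\le(2^{10}C_1/N_*)^\beta$, $\nu_\ell\le16^\ell\nu_0$ and $\nu_L\ge1$. Choose disjoint sets $\mathcal I_\ell\subseteq[k]$ of sizes $k_\ell$. Define
\[
\psi_\ell(\bu)=(\bG+\nu_\ell\bI)^{-1/2}\phi(\bu),\qquad \chi_\ell(\bu,\bv)=\psi_\ell(\bu)^\top\psi_\ell(\bv).
\]
We have $\int\psi_\ell\psi_\ell^\top\dd\Pi\preceq\bI$. Together with \eqref{eq:leverage}, this gives
\begin{equation}\label{eq:chi}
\|\psi_\ell(\bu)\|^2\le\gamma k_\ell,\qquad |\chi_\ell(\bu,\bv)|\le\gamma k_\ell,\qquad \int\chi_\ell(\bu,\bv)^2\dd\Pi(\bv)\le\gamma k_\ell .
\end{equation}
Starting from $\rho_0=\rho$, define recursively
\[
\bXi_\ell=\int\psi_\ell\rho_\ell^\top\dd\Pi-\frac1{k_\ell}\sum_{j\in\mathcal I_\ell}\psi_\ell(\bu_j)\rho_\ell(\bu_j)^\top,\qquad
\rho_{\ell+1}(\bv)=\bXi_\ell^\top\psi_\ell(\bv).
\]
Set $\bb_j=\rho_\ell(\bu_j)/k_\ell$ for $j\in\mathcal I_\ell$, and $\bb_j=\mathbf 0$ for the unused indices. The function $\rho_\ell$ depends only on the nodes of the levels before $\ell$, and $\|\rho_{\ell+1}\|_2\le\|\bXi_\ell\|_\Fr$.

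The quadrature error of level $\ell$ is $(\bG+\nu_\ell\bI)^{1/2}\bXi_\ell$, while $\int\phi\rho_{\ell+1}^\top\dd\Pi=\bG(\bG+\nu_\ell\bI)^{-1/2}\bXi_\ell$. Therefore
\[
\int\phi\rho_\ell^\top\dd\Pi-\sum_{j\in\mathcal I_\ell}\phi(\bu_j)\bb_j^\top
=\int\phi\rho_{\ell+1}^\top\dd\Pi+\nu_\ell(\bG+\nu_\ell\bI)^{-1/2}\bXi_\ell .
\]
Sum over $\ell$, and use $\|\int\phi\rho_{L+1}^\top\dd\Pi\|_\Fr\le\|\rho_{L+1}\|_2\le\sqrt{\nu_L}\|\bXi_L\|_\Fr$. We obtain
\begin{equation}\label{eq:tele}
\Bigl\|\int\phi\rho^\top\dd\Pi-\sum_j\phi(\bu_j)\bb_j^\top\Bigr\|_\Fr\le2\sqrt{\nu_0}\sum_{\ell=0}^L4^\ell\|\bXi_\ell\|_\Fr .
\end{equation}

\medskip\noindent\emph{Step 2: moments.}
Let $\E_\ell$ and $\Var_\ell$ be conditional on the levels before $\ell$. For fixed $\bv$, apply Lemma~\ref{lem:moments} to $Y=\chi_\ell(\bu,\bv)\rho_\ell(\bu)$ with $\bu\sim\Pi$. By \eqref{eq:chi} and the Cauchy--Schwarz inequality,
\[
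\E_\ell\|\rho_{\ell+1}(\bv)\|^4\le\frac{16\gamma^2+3\gamma}{k_\ell}\int\chi_\ell(\bu,\bv)^2\|\rho_\ell(\bu)\|^4\dd\Pi(\bu).
\]
Integrating in $\bv$ gives $\E_\ell\|\rho_{\ell+1}\|_4^4\le4\gamma^2\|\rho_\ell\|_4^4$. Hence
\begin{equation}\label{eq:four}
\E\|\rho_\ell\|_4^4\le2^{-14\ell}.
\end{equation}
Next apply Lemma~\ref{lem:moments} to $Y=\psi_\ell(\bu)\rho_\ell(\bu)^\top$. Here $\E_\ell\|Y\|_\Fr^2\le\gamma k_\ell\|\rho_\ell\|_2^2$ and $\E_\ell\|Y\|_\Fr^4\le\gamma^2k_\ell^2\|\rho_\ell\|_4^4$. Also,
\[
\E_\ell\langle Y,Y'\rangle^2\le\iint\chi_\ell(\bu,\bv)^2\,\frac{\|\rho_\ell(\bu)\|^4+\|\rho_\ell(\bv)\|^4}2\dd\Pi(\bu)\dd\Pi(\bv)\le\gamma k_\ell\|\rho_\ell\|_4^4 .
\]
It follows that
\begin{equation}\label{eq:Xi}
\E_\ell\|\bXi_\ell\|_\Fr^2\le\gamma\|\rho_\ell\|_2^2,\qquad \Var_\ell\|\bXi_\ell\|_\Fr^2\le\|\rho_\ell\|_4^4/k_\ell .
\end{equation}

\medskip\noindent\emph{Step 3: probabilities.}
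Let $\mathcal A_\ell=\{\|\rho_\ell\|_2\le8^{-\ell}\}$. On $\mathcal A_\ell$ the conditional mean in \eqref{eq:Xi} is at most $\frac14 64^{-\ell-1}$. Chebyshev's inequality and \eqref{eq:four} give
\[
\Pr\bigl[\mathcal A_\ell,\ \|\bXi_\ell\|_\Fr>8^{-\ell-1}\bigr]\lesssim\frac{2^{12\ell}\,2^{-14\ell}}{k_\ell}=\frac{2^{-\ell}}{k_0}.
\]
On $\mathcal A_\ell$ the sum $\sum_{j\in\mathcal I_\ell}\|\bb_j\|$ has conditional mean at most $8^{-\ell}$ and conditional variance at most $64^{-\ell}/k_\ell$. Thus
\[
\Pr\Bigl[\mathcal A_\ell,\ \sum_{j\in\mathcal I_\ell}\|\bb_j\|>2^{1-\ell}\Bigr]\le\frac{8^{-\ell}}{k_0}.
\]
The event $\mathcal A_0$ is sure, and $\|\bXi_\ell\|_\Fr\le8^{-\ell-1}$ implies $\mathcal A_{\ell+1}$. By induction, outside an event of probability $O(1/k)$, all levels satisfy $\|\bXi_\ell\|_\Fr\le8^{-\ell-1}$ and $\sum_{j\in\mathcal I_\ell}\|\bb_j\|\le2^{1-\ell}$. Then $\sum_j\|\bb_j\|\le4$, and the right side of \eqref{eq:tele} is at most $\sqrt{\nu_0}$.

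Finally, \eqref{eq:four} gives $\E\sum_j\|\bb_j\|^4=\sum_\ell k_\ell^{-3}\E\|\rho_\ell\|_4^4\lesssim k^{-3}$. By Markov's inequality, $\Pr[\max_j\|\bb_j\|>k^{-2/3}]\lesssim k^{-1/3}$. \qed

\subsection{The Preconditioner: Proof of Theorem~\ref{thm:approx}}\label{app:approx}

\noindent\emph{Step 1: the NTK as a mixture of neurons.}
Let $\vartheta$ be the angle between $\bx$ and $\bx'$. The arc-cosine formula of \citet{Cho} reads
\[
d\int\sigma(\bu^\top\bx)\sigma(\bu^\top\bx')\dd U(\bu)=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}{2\pi}=K(\bx,\bx')+\frac{\sin\vartheta}{2\pi}.
\]
The projection of $\bx'$ onto $\bx^\perp$ has length $\sin\vartheta$. So $\int\sigma(\bu^\top\bx')\dd U_{\bx^\perp}(\bu)$ is a positive constant times $\sin\vartheta$. Hence there is $c_d>0$ such that
\begin{equation}\label{eq:identity}
K_\bx=\int\sigma(\bu^\top\cdot)\dd\zeta_\bx(\bu),\qquad
\zeta_\bx(\mathrm d\bu)=d\,\sigma(\bu^\top\bx)\,U(\mathrm d\bu)-c_d\,U_{\bx^\perp}(\mathrm d\bu).
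\end{equation}
In particular $\sS K_\bx=\int\phi\dd\zeta_\bx$. For a probability measure $P'$ on $\cX$ define
\[
\bF_{P'}=\int(\sS K_\bx)(JK_\bx)^\top\dd P'(\bx)=\int\phi\dd\Lambda_{P'}^\top,\qquad
\Lambda_{P'}(A)=\int\zeta_\bx(A)\,JK_\bx\dd P'(\bx)\in\RR^n .
\]
By \eqref{eq:polar}, $\bF_{P_n}=\bF$ and $\|\bF_P-\bF\|_\Fr=\|\sS(\Sigma-\hSig)J^*\|_\Fr\lesssim\sqrt{\log n/n}$ on $\cE$. Since $\|JK_\bx\|\le1$,
\begin{equation}\label{eq:dom}
\|\Lambda_{P'}(A)\|\le d\,U(A)+c_d\int U_{\bx^\perp}(A)\dd P'(\bx).
\end{equation}

\medskip\noindent\emph{Step 2: one group of $k$ directions.}
We claim that, with probability at least $1-Ck^{-1/3}$, a group of $k$ i.i.d.\ directions from $\Pi$ admits coefficients with
\begin{equation}\label{eq:group}
\sum_j\|\bb_j\|\lesssim1,\qquad\max_j\|\bb_j\|\lesssim k^{-2/3},\qquad
\Bigl\|\bF-\sum_j\phi(\bu_j)\bb_j^\top\Bigr\|_\Fr^2\lesssim\omega_k+\frac{\log n}n .
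\end{equation}

In setting (A) take $P'=P_n$. If all anchors are uniform, the direction has law $U$. If the first anchor is $\bx$ and the others are uniform, it has law $U_{\bx^\perp}$, by invariance under the orthogonal maps that fix $\bx$. Hence $\Pi\ge2^{-D}(U+\int U_{\bx^\perp}\dd P_n)$. In setting (B) take $P'=P$, and note that $\int U_{\bx^\perp}\dd P\le\bar p\int U_{\bx^\perp}\dd U=\bar p\,\Pi$. In both settings, \eqref{eq:dom} and the Radon--Nikodym theorem give $\bF_{P'}=\int\phi\rho^\top\dd\Pi$ with $\sup\|\rho\|\lesssim1$. Now \eqref{eq:group} follows from Lemmas~\ref{lem:leverage} and~\ref{lem:quad}, applied to a constant multiple of $\rho$ with $N_*=\min\{k,n^{1/\beta}\}$.

In setting (C) take $P'=P_n$ and $h=(k^{-1}\log k)^{1/3}$. In \eqref{eq:identity}, replace $U_{\bx^\perp}$ by $U$ conditioned on $\{|\bu^\top\bx|\le h\}$. This measure has density $O(1/h)$ with respect to $U$. Under it, the normalized projection of $\bu$ onto $\bx^\perp$ has law $U_{\bx^\perp}$ and lies within $2h$ of $\bu$. As $\phi$ is $1$-Lipschitz, we obtain a function $\rho$ with
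\[
\Bigl\|\bF-\int\phi\rho^\top\dd U\Bigr\|_\Fr\lesssim h,\qquad \sup\|\rho\|\lesssim\frac1h,\qquad\int\|\rho\|\dd U\lesssim1,\qquad\int\|\rho\|^2\dd U\lesssim\frac1h .
\]
Put $\bb_j=\rho(\bu_j)/k$, so that $\|\bb_j\|\lesssim1/(hk)\le k^{-2/3}$. Apply Lemma~\ref{lem:conc}(i) with $\delta=1/k$ to $\phi(\bu_j)\rho(\bu_j)^\top$ and to $\|\rho(\bu_j)\|$. Both averages deviate from their means by $O(h^2+h)$. This proves \eqref{eq:group}, since $\omega_k=h^2$.

\medskip\noindent\emph{Step 3: feasibility and amplification.}
The radii are independent of the directions, and $\Pr[R_j\ge\kappa]\ge e^{-1/2}>0.6$ because $d\ge2$. So with probability at least $1-e^{-cm}$, at least $m/4$ of the $m/2$ pairs have $R_j\ge\kappa$. Condition on such radii. From these pairs form $q'=\lceil3q\rceil+1$ disjoint groups of size $k=\lfloor m/(4q')\rfloor$.

The groups are independent, so \eqref{eq:group} fails for all of them with probability at most $(Ck^{-1/3})^{q'}$. The total failure probability is at most $m^{-q}$ for large $m$. Take the coefficients of a successful group and set all other rows to zero. The resulting matrix lies in $\cB$ for large $n$ and $m$, because $C\le\log n$ and $Ck^{-2/3}\le\kappa m^{-3/5}$. The minimizer of \eqref{eq:program} does at least as well, and $\omega_k\lesssim\omega_m$. \qed

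\subsection{The Dynamics: Proofs of Lemmas~\ref{lem:dynamics} and~\ref{lem:linear}}

\begin{proof}[Proof of Lemma~\ref{lem:dynamics}]
Let $\tau=\eta T\asymp\Delta^{-3/s}$. Since $s\ge3$ and $\eps_n^2\le\Delta\le1$, we have
\begin{equation}\label{eq:tau}
\tau\Delta\lesssim1,\qquad \tau^{-s/3}\asymp\Delta,\qquad \tau^{1/(6\alpha)}\lesssim n^{1/(2\alpha s+1)}=n\eps_n^2 .
\end{equation}
Put $p_t(x)=1-(1-\eta x)^t$ and $g_t(x)=p_t(x)/x$, which is a polynomial. By \eqref{eq:Hnorm}, the spectrum of $\bH$ lies in $[0,1/8]$. On this interval $0\le p_t(x)\le\min\{1,\tau x\}$ for $t\le T$. Hence
\begin{equation}\label{eq:filter}
p_t(x)^2\le\min\{1,\tau x\},\qquad xg_t(x)^2\le\tau\min\{1,\tau x\},\qquad x^{1+s/3}g_t(x)^2\le1 .
\end{equation}
Solving \eqref{eq:ref} gives $\bth_t=\hF^\top g_t(\bH)\by/\sqrt n$ and $\hF\bth_t=p_t(\bH)\by/\sqrt n$, where $\by/\sqrt n=\sS f^*+\bxi/\sqrt n$.

\medskip\noindent\emph{Signal.}
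Write $f^*=\Sigma^{(s-1)/2}h$ with $\|h\|\le\mu_0$, and put $\bg=Jh$. Since $s\ge3$, the functions $x^{(s-1)/2}$ and $x^{s/3}$ are Lipschitz on $[0,1]$. By \eqref{eq:polar}, \eqref{eq:event} and Lemma~\ref{lem:lip}(i),
\[
\|\sS f^*-\bF^{s/3}\bg\|=\|\sS(\Sigma^{(s-1)/2}-\hSig^{(s-1)/2})h\|\lesssim\sqrt{\log n/n}.
\]
By Lemma~\ref{lem:lip}(ii), $\|\bF^{s/3}-\bH^{s/6}\|\lesssim\|\bF-\hF\|_\Fr$. Therefore
\begin{equation}\label{eq:signal}
\sS f^*=\bH^{s/6}\bg+\be,\qquad\|\bg\|\le\mu_0,\qquad\|\be\|^2\lesssim\Delta .
\end{equation}

\medskip\noindent\emph{Noise.}
Let $\varphi(x)=\min\{1,\sqrt\tau x\}$ and $\bA=\varphi(\bH^{1/2})^2$. Thus $\bA$ is the function $\min\{1,\tau x\}$ of $\bH$. Both $\varphi(x)$ and $\varphi(x^{3/2})$ are $\frac32\sqrt\tau$-Lipschitz on $[0,1]$, and $\bK_n$ and $\hSig$ have the same nonzero eigenvalues. The two parts of Lemma~\ref{lem:lip} give
\[
\sqrt{\tr\bA}\le\|\varphi(\Sigma^{3/2})\|_\HS+C\sqrt\tau\bigl(\|\hSig-\Sigma\|_\HS+\|\hF-\bF\|_\Fr\bigr).
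\]
Here $\|\varphi(\Sigma^{3/2})\|_\HS^2=\sum_j\min\{1,\tau\lambda_j^3\}\lesssim\tau^{1/(6\alpha)}$. By \eqref{eq:tau}, $\tr\bA\lesssim n\eps_n^2+\tau\Delta\lesssim n\eps_n^2$. The matrix $\bA$ does not depend on the noise. Lemma~\ref{lem:conc}(ii) with $x=2\log n$ shows that, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:noise}
n^{-1}\bxi^\top\bA\bxi\lesssim\eps_n^2\le\Delta .
\end{equation}

\medskip\noindent\emph{Conclusion.}
By \eqref{eq:tau}--\eqref{eq:noise}, for all $t\le T$,
\[
\|\bth_t\|=\|\bH^{1/2}g_t(\bH)\by/\sqrt n\|\le\|\bg\|+\sqrt\tau\|\be\|+\sqrt{\tau\,\bxi^\top\bA\bxi/n}\lesssim1 .
\]
Moreover $\hF\bth_t-\sS f^*=-(\bI-\eta\bH)^t\sS f^*+p_t(\bH)\bxi/\sqrt n$. So for $c_tT\le t\le T$,
\[
\|\hF\bth_t-\sS f^*\|\le\mu_0\sup_{x\ge0}x^{s/6}e^{-\eta tx}+\|\be\|+\sqrt{\bxi^\top\bA\bxi/n}\lesssim\tau^{-s/6}+\sqrt\Delta\lesssim\sqrt\Delta .\qedhere
\]
\end{proof}

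\begin{proof}[Proof of Lemma~\ref{lem:linear}]
The first identity in \eqref{eq:linear} holds at $t=0$. Suppose that it holds at some $t\le T$, and put $v_j=\frac{\sqrt m}2\bb_j^\top\bth_t$. The two neurons of the $j$-th pair are $\bw_r(t)=(R_j+a_rv_j)\bu_j$. Since $\bB\in\cB$,
\[
|v_j|\le\tfrac12m^{-1/10}R_j\|\bth_t\|<R_j .
\]
So both neurons are positive multiples of $\bu_j$. By homogeneity, the pair contributes $2m^{-1/2}v_j\sigma(\bu_j^\top\bx)$ to $f_t(\bx)$. This is the second identity, and it gives $\hat\by(t)=\sqrt n\,\hF\bth_t$.

The activation patterns are those of the $\bu_j$. Hence $(\bV^\top\bZ(t))_{ji}=2m^{-1/2}\sigma(\bu_j^\top\bx_i)$, that is, $\bV^\top\bZ(t)=2\sqrt{n/m}\,\bPhi^\top$. By \eqref{eq:M} and \eqref{eq:ref}, the step \eqref{eq:pgd} equals
\[
-\frac\eta n\cdot\frac m4\,\bV\bB\bB^\top\cdot2\sqrt{\frac nm}\,\bPhi^\top\cdot\sqrt n\Bigl(\hF\bth_t-\frac{\by}{\sqrt n}\Bigr)=\frac{\sqrt m}2\bV\bB(\bth_{t+1}-\bth_t).
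\]
This is the first identity at $t+1$.
\end{proof}

\subsection{Adaptivity: Proof of Corollary~\ref{cor:adapt}}

Work on the event in the proof of Theorem~\ref{thm:main}, and condition on the training data and the initialization. We have $T\le n$, so $T\in\cT$ by \eqref{eq:path}. Since $f_0=0$ and $\sigma$ is $1$-Lipschitz, every $t\in\cT$ satisfies $\|f_t\|_\infty\le\log^2n$. This bound does not use Lemma~\ref{lem:linear}, so it also holds for $t>T$.

Put $r_t=\E_P(f_t-f^*)^2$ and $r_t'=n^{-1}\sum_i(f_t-f^*)(\bx_i')^2$, and let $\xi_i'$ be the validation noise. Use Bernstein's inequality, the sub-Gaussian tail bound given the $\bx_i'$, and a union bound over at most $n+1$ values of $t$. With probability at least $1-1/n$, all $t\in\cT$ satisfy
\[
|r_t'-r_t|\le\frac{r_t}2+\frac{C\log^5n}n,\qquad
\Bigl|\frac2n\sum_i\xi_i'(f_t-f^*)(\bx_i')\Bigr|\le\frac{r_t'}2+\frac{C\log n}n .
\]
Thus $n^{-1}\sum_i[(f_t(\bx_i')-y_i')^2-\xi_i'^2]$ lies between $r_t/4-Cn^{-1}\log^5n$ and $9r_t/4+Cn^{-1}\log^5n$. Comparing $\hat t$ with $T$ gives $r_{\hat t}\le9r_T+Cn^{-1}\log^5n\lesssim\Delta$. For the last claim, note that $m\asymp n^{1/\beta}$ gives $\omega_m\asymp1/n\le\eps_n^2$. \qed

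\subsection{Lower Bounds: Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:anchor}}

In this subsection constants may depend on $P$ and $f^*$. Fix a smooth $\varpi:\RR\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. For $0<h\le1/2$ and $\bv\in\cX$ define the even bump
\[
\psi_\bv(\bu)=\varpi\bigl(h^{-2}(1-(\bu^\top\bv)^2)\bigr).
\]
It is supported on two caps of radius $O(h)$ around $\pm\bv$. Its integral and the $U$-measure of its support are $\asymp h^D$, and its derivatives of order $j$ are $O(h^{-j})$.

\begin{lemma}\label{lem:fool}
Let $\psi$ be a sum, with signs $\pm1$, of bumps whose supports are disjoint and have total $U$-measure at most $a$. Let $f^*=\int\sigma(\bu^\top\cdot)\dd\zeta(\bu)$ for a finite signed measure $\zeta$. If $f=\sum_rb_r\sigma(\bu_r^\top\cdot)$ with $\bu_r\in\cX$ and $\psi(\bu_r)=0$ for all $r$, then
\[
\|f-f^*\|_{L^2(U)}^2\gtrsim a^{-1}h^{d+2}\Bigl(\int\psi\dd\zeta\Bigr)^2 .
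\]
\end{lemma}

\begin{proof}
All norms are in $L^2(U)$. The operator $g\mapsto\int\sigma(\bx^\top\cdot)g(\bx)\dd U(\bx)$ multiplies spherical harmonics of degree $l$ by a number $\hat\sigma_l$. For all even $l\ge0$ one has $|\hat\sigma_l|\asymp(1+l)^{-(d+2)/2}$ \citep[Appendix D.2]{BachConvex}.

Let $\psi^{(l)}$ be the harmonic components of $\psi$, which vanish for odd $l$. Let $\cL$ be the Laplace--Beltrami operator. Then $\|\psi\|^2\le a$ and $\|\cL^d\psi\|^2\lesssim ah^{-4d}$, so $\sum_l(1+l)^{4d}\|\psi^{(l)}\|^2\lesssim ah^{-4d}$. By H\"older's inequality, $g=\sum_{l\text{ even}}\psi^{(l)}/\hat\sigma_l$ satisfies
\[
\|g\|^2\lesssim\sum_l(1+l)^{d+2}\|\psi^{(l)}\|^2\lesssim ah^{-(d+2)}.
\]
The identity $\int\sigma(\bu^\top\bx)g(\bx)\dd U(\bx)=\psi(\bu)$ holds for every $\bu$, since both sides are continuous. By Fubini's theorem, $\langle f^*-f,g\rangle=\int\psi\dd\zeta-\sum_rb_r\psi(\bu_r)=\int\psi\dd\zeta$. The Cauchy--Schwarz inequality completes the proof.
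\end{proof}

Since $s\ge3$, every target in \eqref{eq:source} has the form $f^*=\Sigma g^*$ with $g^*\in\cH_K$, and $g^*$ is bounded. By \eqref{eq:identity},
\begin{equation}\label{eq:zeta}
f^*=\int\sigma(\bu^\top\cdot)\dd\zeta(\bu),\qquad\zeta=\int g^*(\bx)\,\zeta_\bx\dd P(\bx).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
As $P\le\bar p\,U$ and $\int U_{\bx^\perp}\dd U=U$, the measure $\zeta$ has a bounded density $\rho$ with respect to $U$. Let $\rho_e$ be the even part of $\rho$. If $\rho_e$ were zero, the identity $\sigma(a)=(a+|a|)/2$ would make $f^*$ linear. Hence $\|\rho_e\|_{L^1(U)}>0$.

Choose $M\asymp h^{-D}$ centers $\bv_i$ whose bumps have disjoint supports. Averaging over a uniformly random rotation $\mathbf O$ gives
\[
\E\sum_i\Bigl|\int\psi_{\mathbf O\bv_i}\,\rho\dd U\Bigr|=M\int\Bigl|\int\psi_\bv\,\rho\dd U\Bigr|\dd U(\bv).
\]
As $h\to0$, the local average $\int\psi_\bv\rho\dd U/\int\psi_\bv\dd U$ converges to $\rho_e(\bv)$ in $L^1(U)$. So there are $c_1,h_0>0$ such that, for every $h\le h_0$, some rotation of the centers satisfies $\sum_i|\int\psi_{\bv_i}\rho\dd U|\ge c_1$.

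By homogeneity we may assume that all $\bw_r$ are unit vectors. Discard the at most $m$ bumps whose support contains some $\bw_r$. This lowers the sum by at most $Cmh^D\|\rho\|_\infty$. The loss is at most $c_1/2$ if $h=c_2m^{-1/D}$ with a small constant $c_2\le h_0$. Let $\psi$ be the sum of the remaining bumps, each with the sign of $\int\psi_{\bv_i}\rho\dd U$. Then $\int\psi\dd\zeta\ge c_1/2$. Lemma~\ref{lem:fool} with $a=1$, together with $P\ge\underline p\,U$, bounds the risk below by a constant times $h^{d+2}\asymp m^{-\beta}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:anchor}]
By Mercer's theorem $\sum_j\lambda_je_j(\bx_0)^2=1/2$, so $e_j(\bx_0)\ne0$ for some $j$. Take $f^*=\mu_0\lambda_j^{s/2}e_j$ and $g^*=f^*/\lambda_j$. Then \eqref{eq:zeta} gives $\zeta=\rho\,U+c'U_{\bx_0^\perp}$, where $\rho$ is bounded and $c'=-c_dg^*(\bx_0)/2\ne0$.

Let $h=c_2m^{-1/D}$. Choose $M\asymp h^{-(D-1)}$ centers in $\cX\cap\bx_0^\perp$ whose bumps have disjoint supports. Each bump has $U_{\bx_0^\perp}$-integral $\asymp h^{D-1}$, and the supports have total $U$-measure $O(h)$. If $c_2$ is small, a given support contains some $\bu_r$ with probability at most $Cmh^D\le1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the supports contain no $\bu_r$.

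Let $\psi$ be the sum of those bumps. Then $|\int\psi\dd\zeta|\ge c-Ch\gtrsim1$ for small $c_2$. Lemma~\ref{lem:fool} with $a\asymp h$, together with $P\ge U/2$, gives $\E_P(f-f^*)^2\gtrsim h^{d+1}\asymp m^{-(d+1)/(d-1)}$.
\end{proof}

\section{The Eigenvalue Decay Rate under an Arbitrary Distribution}

The following bound is of a classical type for Lipschitz positive definite kernels \citep[cf.][]{Kuhn}. We include a proof to show that the constant is uniform in $P$.

\begin{proposition}\label{prop:edr}
For every distribution $P$ on $\cX$ and every $j$, $\lambda_j\le C_d\,j^{-d/(d-1)}$.
\end{proposition}

\begin{proof}
If $\bx$ and $\bz$ make an angle $\vartheta$, then $\|K_\bx-K_\bz\|^2=1-(1-\vartheta/\pi)\cos\vartheta\le2\vartheta$. Choose $j$ points $\bz_1,\dots,\bz_j\in\cX$ with covering radius $O(j^{-1/D})$. Let $\mathcal P$ be the orthogonal projection of $\cH_K$ onto the span of the $K_{\bz_i}$. By Ky Fan's maximum principle,
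\[
j\lambda_{2j}\le\sum_{i>j}\lambda_i\le\tr\bigl((I-\mathcal P)\Sigma\bigr)=\int\|(I-\mathcal P)K_\bx\|^2\dd P(\bx)\lesssim j^{-1/D}.
\]
The claim follows, since the eigenvalues are nonincreasing and $\lambda_1\le1/2$.
\end{proof}

\end{document}
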